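# Geodesic Newton method and the number of constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Udrişte and Bercu bounded the number of geodesic Newton steps for a convex program with $m$ constraints on a complete $n$-dimensional Riemannian manifold. For a $k$-self-concordant barrier function and a start near the $\mu_0$-center, their bound is at best $O(k\sqrt m\,\ln(m\mu_0/\varepsilon))$.

We replace the factor $\sqrt m$ by $n^2\ln m$, while $k$, $m$ and a bound on the normalized constraint functions enter the logarithm. The method is randomized and needs no curvature bound. It assumes that the data are convex on a bounded region defined by $O(n^2)$ of the constraints, and that self-concordance persists when other constraints are deleted or barrier weights are increased. We also prove that some additional assumption is necessary. If only the whole barrier function is self-concordant, $k\sqrt m$ is large and $\varepsilon/(m\mu_0)$ is small, then every algorithm needs $\Omega(k\sqrt m\,\ln(m\mu_0/\varepsilon))$ evaluations on a suitable Hadamard surface. In dimension three it needs as many exact geodesic searches.

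**Mathematics Subject Classification:** 90C51, 90C60, 53C21.

**Key words:** Riemannian convex programming, geodesic Newton step, self-concordance, random sampling, oracle lower bound.

## 1 Preliminary Discussion

The main result of Udrişte and Bercu [15, Corollary 16] estimates the total number of Newton steps of the logarithmic barrier algorithm. With the best reduction parameter, the estimate has order

$$k\sqrt m\,\ln\frac{m\mu_0}{\varepsilon}.\tag{1}$$

Hirai, Nieuwboer and Walter [9] developed the general Riemannian theory under a stronger notion of self-concordance. Their bound also grows as the square root of the barrier parameter, here $k^2m$. For linear programs, Lee and Sidford [11] replaced $\sqrt m$ by $\sqrt n$ times logarithms. On manifolds, the cutting plane methods [5], [14], [17] avoid $m$, but they rely on volume bounds or on special geometry.

We prove two results about (1).

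The first, Theorem 10, concerns programs whose first $m_0$ constraints define a bounded region on which all data are convex. Suppose that self-concordance is hereditary (Definition 2), as it is when verified term by term. Then, with probability at least $1-\kappa$,

$$O\left(kn\sqrt{m_0+n^2}\;\ln\frac m\kappa\;\ln\frac{km^2G\mu_0}{\varepsilon}\right)$$

Newton steps suffice, where $G$ bounds the remaining normalized constraint functions on that region. For fixed $n$ and $m_0$, the dependence on $m$ becomes polylogarithmic. Up to logarithms, this improves (1) when $m\gg n^2(m_0+n^2)$. We do not reach the factor $\sqrt n$ known for linear programs, and intermediate points may be infeasible. The sampling scheme is Clarkson's [2]; see also [7]. What we add is a way to start each subprogram on a manifold and to work with inexact solutions.

The second, Theorem 13, shows that under the hypotheses of [15] alone no algorithm improves the order (1), even for $n=2$. It requires $k\sqrt m$ large and $\varepsilon/(m\mu_0)$ small, and the manifold depends on these two numbers. This is an effect of curvature: for convex data on $\mathbf R^n$, the center of gravity method [12] needs only $O(n\ln(km^2\mu_0/\varepsilon))$ evaluations.

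Earlier Riemannian oracle lower bounds [3], [4], [8], [16] concern Lipschitz or smooth convex functions, while [6] bounds the barrier parameter rather than the number of steps. We know of no earlier lower bound of order (1) in fixed dimension. We borrow the concealment of a minimizer by bump functions from [4], and its disclosure digit by digit from [12].

Section 2 describes the algorithm. Section 3 collects the estimates near central paths, and Section 4 proves the upper bound. Section 5 constructs the difficult programs, and Section 6 proves the lower bound.

## 2 The central paths of a convex program and of its subprograms

Let $f,a_1,\dots,a_m$ be continuous functions on a complete $n$-dimensional Riemannian manifold $(M,g)$. We study

$$(P)\qquad \max\{f(x)\mid a_\alpha(x)\le0,\ \alpha=1,\dots,m\}.$$

Put $\mathcal F^\circ=\{x\mid a_\alpha(x)<0\text{ for all }\alpha\}$ and $z^*=\sup_{\mathcal F^\circ}f$. Fix $1\le m_0\le m$ and write

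$$I=\{m_0+1,\dots,m\},\qquad \Omega=\{x\mid a_\alpha(x)<0,\ \alpha\le m_0\},$$

$$b_\alpha=-\ln(-a_\alpha),\qquad b_0=\sum_{\alpha=1}^{m_0}b_\alpha,\qquad \phi(\cdot,\mu)=-\frac f\mu+\sum_{\alpha=1}^m b_\alpha .$$

We assume throughout:

1) $\mathcal F^\circ$ is nonempty, $\Omega$ is bounded, and any two points of $\Omega$ are joined by a geodesic lying in $\Omega$;

2) $-f$ and all $a_\alpha$ are $C^3$ on $\Omega$ and convex along its geodesics, and $\nabla^2b_0$ is positive definite.

The setting of [15] corresponds to $m_0=m$. The minimizer of $\phi(\cdot,\mu)$ is the $\mu$-center.

For a convex function $\Psi$ we write $\|X\|_\Psi^2=\nabla^2\Psi(X,X)$ and $\nabla^3\Psi(X,V,V)=(\nabla_X\nabla^2\Psi)(V,V)$. If $u<0$ is convex and $b=-\ln(-u)$, then differentiation and the Cauchy–Schwarz inequality give

$$\nabla^2b=\frac{\nabla^2u}{-u}+db\otimes db,\qquad |\nabla^3b(X,V,V)|\le\frac{|\nabla^3u(X,V,V)|}{-u}+5\|X\|_b\|V\|_b^2.\tag2$$

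A sum $B=\sum_{\alpha\ge1} c_\alpha b_\alpha$ with $c_\alpha\ge0$ has *mass at most $\nu$* if $\sum c_\alpha\le\nu$. We always take $\nu\ge1$. By (2), such a sum satisfies

$$dB(X)^2\le\nu\|X\|_B^2.\tag3$$

**Definition 1.** Let $k\ge1$. A convex function $\Psi$ is *$k$-self-concordant* if $|\nabla^3\Psi(X,X,X)|\le2k\|X\|_\Psi^3$ for all $X$. It is *fully* $k$-self-concordant if $|\nabla^3\Psi(X,V,V)|\le2k\|X\|_\Psi\|V\|_\Psi^2$ for all $X,V$.

The first notion is that of [15], with $k$ normalized as in the estimates of that paper. The second is that of [9]. Our upper bounds need only the first, and our lower bound holds even for the second.

**Definition 2.** The program (P) is *hereditarily $k$-self-concordant* if, for every $S\subset I$, $t\ge0$ and $c_0,c_\alpha\ge1$, the function

$$-tf+c_0b_0+\sum_{\alpha\in S}c_\alpha b_\alpha\tag4$$

is $k$-self-concordant on $\Omega_S=\{x\in\Omega\mid a_\alpha(x)<0,\ \alpha\in S\}$.

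This holds in the two usual situations.

- The functions $-tf+b_0$ ($t\ge0$) and $b_\alpha$ ($\alpha\in I$) are each $k$-self-concordant. Indeed, sums and multiplication by constants $c\ge1$ preserve the property.
- The function $b_0$ is $k_0$-self-concordant, and the data are compatible with it: $|\nabla^3u(X,X,X)|\le2k_0\|X\|_{b_0}\|X\|_u^2$ for $u=-f$ and $u=a_\alpha$, $\alpha\in I$. Then (2) gives the property with $k=k_0+3$.

For $\Psi$ of the form (4), put $N_\Psi=-(\nabla^2\Psi)^{-1}d\Psi$ and $\lambda_\Psi=k\|N_\Psi\|_\Psi$. A *Newton step* replaces $x$ by $\exp_x(N_\Psi/(1+\lambda_\Psi))$. An exact search along this geodesic may be used instead.

Let $B$ have mass at most $\nu$, and let $\theta=1/(8k\sqrt\nu)$. To *follow $tA+B$ from $t_0$ to $t_1$* means to repeat two operations. First multiply $t$ by $1\pm\theta$, moving toward $t_1$ and shortening the last update. Then take Newton steps until $\lambda_{tA+B}\le1/4$.

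**Sampled barrier algorithm** (for $m_0<m$)

**Data:** $\mu_0>0$, an accuracy $0<\varepsilon\le m\mu_0$, and $x_0\in\mathcal F^\circ$ with $\lambda_{\phi(\cdot,\mu_0)}(x_0)\le1/2$. For $\alpha\in I$, scale $a_\alpha$ so that $a_\alpha(x_0)=-1$, and let $G\ge1$ bound all these $|a_\alpha|$ on $\Omega$. Set

$$\mu=\frac{\varepsilon}{8m},\quad \Phi=-\frac f\mu+b_0,\quad \eta=\frac{\varepsilon}{16m\mu_0},\quad \eta_1=\frac{\eta^3}{64mk^2G^2},\quad \eta_2=\Big(\frac{\eta_1}{4kG}\Big)^2.$$

**Step 1:** Take Newton steps for $\phi(\cdot,\mu_0)$ from $x_0$ to a point $x_1$ with $\lambda\le1/(64k\sqrt m)$. By Carathéodory's elimination, find $S_0\subset I$ with $|S_0|\le(n+1)(n+2)/2$ and numbers $w_\alpha\ge0$ such that, at $x_1$,

$$\sum_{\alpha\in S_0}w_\alpha\,(1,db_\alpha,\nabla^2b_\alpha)=\sum_{\alpha\in I}(1,db_\alpha,\nabla^2b_\alpha).$$

Put $W=b_0+\sum_{\alpha\in S_0}w_\alpha b_\alpha$. Give every $\alpha\in I$ the sampling weight $1$.

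**Step 2:** Draw $4n^2$ indices independently from $I$, with probabilities proportional to their sampling weights. Let $S$ be the set consisting of these indices and $S_0$. Put

$$B_S=b_0+\sum_{\alpha\in S}b_\alpha,\qquad B'=B_S+W/m,\qquad \nu=m_0+|S|+1.$$

**Step 3:** Starting at $x_1$, follow successively

- $t(-f/\mu_0+W)+B_S$ from $64k^2m$ to $1/m$;
- $t(-f)+B'$ from $1/(m\mu_0)$ to $1/\mu$;
- $t\Phi+(B'-b_0)$ from $1$ to $4\nu/\eta_2$.

Call the resulting point $\tilde x$.

**Step 4:** If $a_\alpha(\tilde x)\le\eta$ for all $\alpha\in I$, take a geodesic $\gamma:[0,1]\to\Omega$ from $\tilde x$ to $x_0$, output $\gamma(2\eta)$ and stop. Otherwise double the sampling weight of every $\alpha\in I$ with $a_\alpha(\tilde x)>\eta_1$, and return to Step 2.

One pass through Steps 2–4 is a *round*.

## 3 Properties near the central paths

The first lemmas are classical [13]; for the damped Newton step on manifolds see [10], [9]. We give proofs that use only values along geodesics. In this section $\Psi$ is a $k$-self-concordant function of the form (4). It tends to $+\infty$ at the boundary of its domain.

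**Lemma 3.** *Let $\gamma(t)=\exp_x(tX)$ and $r=k\|X\|_\Psi$. If $\gamma([0,1])$ lies in the domain of $\Psi$, then*

$$k^2\big(\Psi(\gamma(1))-\Psi(x)-d\Psi(X)\big)\ge r-\ln(1+r).$$

*If $r<1$, then $\gamma([0,1])$ does lie in the domain, and the left side is at most $-r-\ln(1-r)$.*

*Proof.* Let $X\ne0$. The function $u=k^2\Psi\circ\gamma$ satisfies $|u'''|\le2(u'')^{3/2}$, so $(u'')^{-1/2}$ is $1$-Lipschitz. Hence $u''(t)\ge r^2/(1+tr)^2$, and $u''(t)\le r^2/(1-tr)^2$ for $tr<1$. Integrate twice. For $r<1$ the function $u$ stays bounded on $[0,1]$, so $\gamma$ cannot reach the boundary. ∎

**Corollary 4.** *If $\lambda_\Psi(x)\le1/2$, then $\Psi(x)\le\inf\Psi+1$. Starting from $x$, at most $12$ Newton steps give $\lambda_\Psi\le1/4$, and $O(\ln(1/\sigma))$ steps give $\lambda_\Psi\le\sigma$ for any $\sigma\le1/4$.*

*Proof.* Put $\Delta=k^2(\Psi-\inf\Psi)$ and $\lambda=\lambda_\Psi$. By the upper estimate in Lemma 3, a Newton step decreases $\Delta$ by at least $\lambda-\ln(1+\lambda)$. This quantity increases with $\lambda$ and is at least $\lambda^2/3$ for $\lambda\le1/2$. By the lower estimate, for $\lambda\le1/2$,

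$$\Delta\le\sup_{r\ge0}\big(\lambda r-r+\ln(1+r)\big)=-\lambda-\ln(1-\lambda)\le\lambda^2.$$

Thus initially $\Delta\le1/4$, and every step with $\lambda>1/4$ gains more than $1/48$. Once $\lambda\le1/4$, we have $\Delta\le1/16$ at all later points. This forces $\lambda<1/2$ there, because otherwise the next step would gain at least $1/12$. Consequently $\lambda^2\le3\Delta$, and each further step multiplies $\Delta$ by at most $2/3$. ∎

**Lemma 5.** *Let $A$ be convex and let $B$ have mass at most $\nu$. Suppose that $\Psi_t=tA+B$ is $k$-self-concordant and of the form (4) for $t$ between $t_0>0$ and $t_1>0$. From a point with $\lambda_{\Psi_{t_0}}\le1/4$, following $\Psi_t$ to $t_1$ takes $O(1+k\sqrt\nu\,|\ln(t_1/t_0)|)$ Newton steps.*

*Proof.* Let $|r-1|\le\theta\le1/8$. Then

$$d\Psi_{rt}=r\,d\Psi_t+(1-r)\,dB,\qquad \nabla^2\Psi_{rt}\ge\min(1,r)\nabla^2\Psi_t,\qquad \nabla^2\Psi_{rt}\ge\nabla^2B.$$

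By (3), $\lambda_{\Psi_{rt}}\le\frac98\cdot\frac14+\theta k\sqrt\nu<\frac12$. Each update therefore costs at most $12$ steps. ∎

**Lemma 6.** *Let $A$ be convex on $\Omega$ and let $B$ have mass at most $\nu$. Let $x,x'\in\Omega$ satisfy $a_\alpha(x)<0$ and $a_\alpha(x')\le0$ for the indices occurring in $B$. Let $\bar x$ be the midpoint of a geodesic of $\Omega$ joining them. If $(A+B)(x)\le(A+B)(\bar x)+1$, then $A(x)-A(x')\le4\nu$.*

*Proof.* Convexity gives $-a_\alpha(\bar x)\ge-a_\alpha(x)/2$, so $B(\bar x)\le B(x)+\nu\ln2$. Also $A(\bar x)\le(A(x)+A(x'))/2$. Hence $A(x)-A(x')\le2+2\nu\ln2\le4\nu$. ∎

The next lemma controls the constraints that were not sampled.

**Lemma 7.** *Assume that $\Phi$ is $k$-self-concordant. Let $\gamma:[0,1]\to\Omega$ be a geodesic from $x$ to $x'$ with initial velocity $X$. If*

$$\Phi(x')-\Phi(x)-d\Phi(X)\le\Big(\frac{\sigma}{4kG}\Big)^2,\qquad 0<\sigma\le1,$$

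*then $a_\alpha(x')\le a_\alpha(x)+\sigma$ for every $\alpha\in I$.*

*Proof.* We may suppose $r=k\|X\|_\Phi>0$. Lemma 3 gives $r-\ln(1+r)\le\sigma^2/(16G^2)\le1/16$. Hence $r<1/2$ and $r^2/3\le\sigma^2/(16G^2)$, so $r\le\sigma/(2G)$. By Lemma 3 again, $\gamma$ extends inside $\Omega$ for $t<1/r$. For $1\le t<1/r$, convexity gives

$$a_\alpha(x')-a_\alpha(x)\le\frac{a_\alpha(\gamma(t))-a_\alpha(x)}{t}\le\frac{2G}t.$$

Let $t\to1/r$. ∎

## 4 Complexity analysis of the sampled barrier algorithm

In this section (P) is hereditarily $k$-self-concordant, $m_0<m$, and $L=\ln(km^2G\mu_0/\varepsilon)$.

For $S\subset I$, let $x_S$ minimize $\Phi$ on $\{x\in\Omega\mid a_\alpha(x)\le0,\ \alpha\in S\}$. This point exists and is unique, since $\Phi$ is strictly convex and tends to $+\infty$ at $\partial\Omega$. Every active constraint has negative derivative along a geodesic of $\Omega$ from $x_S$ to $x_0$. Hence the Kuhn–Tucker conditions hold at $x_S$:

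$$d\Phi+\sum_{\alpha\in S}u_\alpha\,da_\alpha=0,\qquad u_\alpha\ge0,\qquad u_\alpha a_\alpha(x_S)=0.\tag5$$

By Carathéodory's theorem in the cotangent space, we can choose the multipliers so that at most $n$ are nonzero. We call their indices a *basis* of $S$. By convexity, (5) is also sufficient for optimality. Therefore $x_{S'}=x_S$ whenever $S'\subset S$ contains a basis of $S$.

**Lemma 8.** *Step 3 takes $O(k\sqrt{m_0+n^2}\,L)$ Newton steps. Its result satisfies*

$$\Phi(\tilde x)\le\Phi(x_S)+\eta_2,\qquad z^*-f(\tilde x)\le\varepsilon/2,\qquad a_\alpha(\tilde x)\le a_\alpha(x_S)+\eta_1\quad(\alpha\in I).$$

*Proof.* Since $S_0\subset S$, all functions in Step 3 have the form (4). Each path ends with the function that begins the next one. The mass of $W$ is $m$, so $B_S$, $B'$ and $B'-b_0$ have mass at most $\nu$. Moreover, $\nu=O(m_0+n^2)$ and $\nu\le m+1$.

We check the start. At $x_1$, the function $A=-f/\mu_0+W$ has the same differential and Hessian as $\phi=\phi(\cdot,\mu_0)$. For $t=64k^2m$, we thus have at that point

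$$\nabla^2(tA+B_S)\ge t\nabla^2\phi\ge t\nabla^2B_S.$$

Since $B_S$ has mass at most $m$, (3) gives

$$\lambda_{tA+B_S}(x_1)\le\sqrt t\,\lambda_\phi(x_1)+k\sqrt{m/t}\le\tfrac18+\tfrac18 .$$

On each path $|\ln(t_1/t_0)|=O(L)$, so Lemma 5 gives the number of steps.

Apply Corollary 4 and Lemma 6 to the last function of the third path, with $x'=x_S$. This gives $\Phi(\tilde x)-\Phi(x_S)\le\eta_2$.

If $x'\in\mathcal F^\circ$, a midpoint $\bar x$ of $\tilde x$ and $x'$ satisfies the constraints in $S$. Hence $\Phi(\tilde x)\le\Phi(\bar x)+1$. Lemma 6, with $A=-f/\mu$ and $B=b_0$, yields $f(x')-f(\tilde x)\le4m_0\mu\le\varepsilon/2$.

Finally, a geodesic of $\Omega$ from $x_S$ to $\tilde x$ satisfies the constraints in $S$, so its initial velocity has $d\Phi(X)\ge0$. Lemma 7 with $\sigma=\eta_1$ gives the last inequality. ∎

**Lemma 9.** *Fix a basis $I^*$ of $I$. Every round that does not stop doubles the sampling weight of some index in $I^*$.*

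*Proof.* By Corollary 4, $x_0$ minimizes $\phi(\cdot,\mu_0)$ to within $1$. Apply Lemma 6, first with $A=-f/\mu_0$ and then with $A=\Phi_0:=-f/\mu_0+b_0$. For every feasible $x'\in\Omega$ we obtain

$$f(x')-f(x_0)\le4m\mu_0,\qquad \Phi_0(x_0)-\Phi_0(x')\le4m.\tag6$$

Since $\Phi=\Phi_0-(1/\mu-1/\mu_0)f$ and $\mu\le\mu_0$, it follows that

$$\Phi(x_0)-\Phi(x_I)\le4m\mu_0/\mu=2m/\eta.$$

Let $u_\alpha$, $\alpha\in I^*$, be the multipliers at $x_I$. The convex function $\Phi+\sum u_\alpha a_\alpha$ is minimal at $x_I$. Evaluating it at $x_0$ gives $\sum u_\alpha\le2m/\eta$.

Suppose that $a_\alpha(\tilde x)\le\eta_1$ for all $\alpha\in I^*$. Let $X$ be the initial velocity of a geodesic $[0,1]\to\Omega$ from $x_I$ to $\tilde x$. By (5) and convexity,

$$-d\Phi(X)=\sum u_\alpha\,da_\alpha(X)\le\sum u_\alpha a_\alpha(\tilde x)\le2m\eta_1/\eta .$$

Also $\Phi(\tilde x)\le\Phi(x_S)+\eta_2\le\Phi(x_I)+\eta_2$. Therefore

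$$\Phi(\tilde x)-\Phi(x_I)-d\Phi(X)\le\frac{4m\eta_1}\eta=\Big(\frac\eta{4kG}\Big)^2.$$

By Lemma 7, $a_\alpha(\tilde x)\le\eta$ for all $\alpha\in I$, and the algorithm stops. ∎

**Theorem 10.** *Let (P) satisfy 1) and 2) with $m_0<m$, and let it be hereditarily $k$-self-concordant. With the stated data, any output $x$ of the sampled barrier algorithm lies in $\mathcal F^\circ$ and satisfies $z^*-f(x)\le\varepsilon$. For $0<\kappa<1$, with probability at least $1-\kappa$ the algorithm stops within $\lceil3n\ln(m/\kappa)\rceil$ rounds and*

$$O\left(kn\sqrt{m_0+n^2}\;\ln\frac m\kappa\;\ln\frac{km^2G\mu_0}{\varepsilon}\right)$$

*Newton steps. The implied constant is absolute. Except for the $O(\ln(km))$ steps in Step 1, each Newton step involves only $m_0+O(n^2)$ constraints.*

*Proof.* The output lies in $\Omega$, and $a_\alpha(x)\le(1-2\eta)\eta-2\eta<0$ for $\alpha\in I$. Concavity of $f$, Lemma 8 and (6) give

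$$z^*-f(x)\le\varepsilon/2+2\eta\cdot4m\mu_0=\varepsilon.$$

We count rounds by Clarkson's argument. Fix the sampling weights at the start of a round, put $N=4n^2$, and consider $N+1$ independent draws. Choose a basis of the union of these draws with $S_0$. For each basis element outside $S_0$, mark one draw equal to it. At most $n$ draws are marked, and deleting an unmarked draw does not change the minimizer.

Thus at most $n$ draws are violated by the minimizer determined by $S_0$ and the other draws. By symmetry, the expected fraction of sampling weight on $\{\alpha\mid a_\alpha(x_S)>0\}$ is at most $n/(N+1)\le1/(4n)$. By Lemma 8, this set contains every index whose weight is doubled.

Let $Z_j$ be the total sampling weight after $j$ rounds, kept constant after stopping. Then $\mathbf E Z_j\le me^{j/(4n)}$. If none of the first $j$ rounds stops, Lemma 9 gives $Z_j\ge2^{j/n}$. By Markov's inequality, this event has probability at most

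$$me^{-(\ln2-1/4)j/n}\le me^{-j/(3n)}.$$

Corollary 4 and Lemma 8 now give the number of Newton steps. ∎

## 5 A family of convex programs in fixed dimension

Below, $C$ denotes absolute constants, which may differ between occurrences. Fix

$$n\ge2,\qquad 0<\delta\le\tfrac12,\qquad \beta=1-\delta,\qquad s_1\ge14/\delta.$$

On $M=\mathbf R\times\mathbf R^{n-1}$, with coordinates $(s,y)$, put

$$g=e^{-2\delta s}\big(ds^2+\delta e^{2s}|dy|^2\big)\qquad\text{for }s\le s_1+1 .$$

With $r=-e^{-\delta s}/\delta$, this is the warped product $dr^2+\omega(r)^2|dy|^2$, where $\omega(r)=\sqrt\delta\,(-\delta r)^{-\beta/\delta}$. Extend $s\mapsto r$ to an increasing diffeomorphism of $\mathbf R$. Extend $\omega$ to a smooth, positive, increasing, convex function that is affine for large $r$.

The resulting metric is complete, and its sectional curvatures are convex combinations of $-\omega''/\omega$ and $-(\omega'/\omega)^2$ [1]. So $M$ is a Hadamard manifold of bounded curvature. A constant rescaling, which preserves the connection, puts the curvature in $[-1,0]$.

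Since $\nabla^2r=\omega\omega'|dy|^2\ge0$, the set $\{s<s_1\}$ is totally convex. Along a geodesic $\omega^2\dot y$ is constant, so $y$ moves on a straight line.

All derivative estimates below are on $\{s<s_1\}$. For a tangent vector $V$ set

$$p(V)=ds(V),\qquad q(V)=e^s\,dy(V),\qquad |V|^2=p(V)^2+|q(V)|^2.$$

We abbreviate $p=p(V)$ and $q=q(V)$. The nonzero Christoffel symbols are $\Gamma^s_{ss}=-\delta$, $\Gamma^s_{ii}=-\delta\beta e^{2s}$ and $\Gamma^i_{si}=\Gamma^i_{is}=\beta$. Hence, if $V$ is parallel along a curve with velocity $X$,

$$\dot p=\delta\,p(X)\,p+\delta\beta\,q(X)\cdot q,\qquad \dot q=\delta\,p(X)\,q-\beta\,p\,q(X).\tag7$$

Call a convex function $u$ *tame* if

$$|\nabla^3u(X,V,V)|\le C|X|\,\nabla^2u(V,V)$$

with an absolute constant $C$. By (7), $\nabla^2s(V,V)=\delta(p^2+\beta|q|^2)\ge\delta|V|^2/2$, and $s$ is tame.

For $\zeta\in\mathbf R^{n-1}$ define

$$E=e^{-2\delta s},\qquad Y=e^s(y-\zeta),\qquad h_\zeta=E\,(1+4\delta^2|Y|^2).$$

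We also use the Euclidean vector $w(V)=(p,\ q,\ pY,\ \sqrt\delta\,Y\otimes q)$.

**Lemma 11.** *We have*

$$\nabla^2h_\zeta(V,V)\ge\tfrac23\delta^2E|w(V)|^2,\qquad |\nabla^3h_\zeta(X,V,V)|\le C\delta^2E\,|X|\,|w(V)|^2.$$

*Proof.* Along a curve with velocity $X$ we have $\dot Y=p(X)Y+q(X)$. Thus

$$dE(V)=-2\delta Ep,\qquad d(E|Y|^2)(V)=2E(\beta p|Y|^2+Y\cdot q).$$

Differentiating with (7), we find

$$\nabla^2h_\zeta(V,V)=2\delta^2E\Big[p^2-\beta|q|^2+4|q+\beta pY|^2+4\beta p^2|Y|^2+4\delta\beta^2|Y|^2|q|^2\Big].$$

Apply $|a+b|^2+|b|^2\ge(|a|^2+|b|^2)/3$ with $a=q$ and $b=\beta pY$. Since $1/2\le\beta\le1$, the bracket is at least $|w(V)|^2/3$.

The bracket is a quadratic form in $w(V)$ with constant coefficients and absolutely bounded norm. By (7) and the formula for $\dot Y$, each of the four components of $w(V)$ has derivative of norm at most $C|X||w(V)|$. Together with $|\dot E|\le E|X|$, this proves the second estimate. ∎

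We now conceal $\zeta$. Let $d=\min(n-1,2)$, and let $\xi_1,\xi_2,\dots\in\{-1,1\}^d\subset\mathbf R^d\subset\mathbf R^{n-1}$ be a sequence of *digits*. For a small absolute constant $0<c_*\le1/8$, put

$$\zeta_j=c_*\sum_{i=1}^j4^{-i}\xi_i,\qquad \rho_j=\big(|y-\zeta_j|^2+e^{-2s}\big)^{1/2}\qquad(0\le j\le\infty).$$

Then

$$|\zeta_i-\zeta_j|\le\tfrac12c_*4^{-j}\qquad(j\le i\le\infty).\tag8$$

Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/2]$ and to $0$ on $[3/4,\infty)$. Define

$$h=h_{\zeta_0}+\sum_{j\ge0}\chi(4^j\rho_j)\,(h_{\zeta_{j+1}}-h_{\zeta_j}).$$

The sum is locally finite on $M$, because $\rho_j\ge e^{-s}$.

**Lemma 12.** *If $c_*$ is small enough, then for every sequence of digits:*

*1) near a point where $4^j\rho_j>1$, the function $h$ is determined by $\xi_1,\dots,\xi_j$;*

*2) $\frac14h_{\zeta_\infty}\le h\le\frac94h_{\zeta_\infty}$;*

*3) $h$ is strictly convex and tame on $\{s<s_1\}$.*

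*Proof.* By (8),

$$4^{j+1}\rho_{j+1}\le1\quad\Longrightarrow\quad4^j\rho_j<\tfrac12.\tag9$$

So $4^j\rho_j>1$ implies the same inequality for all later indices. This proves 1).

At a given point, let $j$ be the largest index with $4^j\rho_j\le1$, or $j=0$ if there is none. By (9), the sum telescopes near this point to

$$h=h_{\zeta_j}+R,\qquad R=\chi(4^j\rho_j)(h_{\zeta_{j+1}}-h_{\zeta_j}).$$

In particular, $h$ lies between $h_{\zeta_j}$ and $h_{\zeta_{j+1}}$. Since $4^{j+1}\rho_{j+1}>1$, (8) gives $\rho_\infty\ge4^{-j}/8$. It then gives $|\rho_i-\rho_\infty|\le\rho_\infty/2$ for $i=j,j+1$. Statement 2) follows from

$$h_{\zeta_i}=E\,(1-4\delta^2+4\delta^2e^{2s}\rho_i^2).$$

For 3), it suffices to consider points with $1/2\le4^j\rho_j\le1$, since elsewhere $h$ locally equals some $h_{\zeta_i}$. Define $Y$ and $w$ using $\zeta_j$, and put

$$T=4^{-j}e^s,\qquad v=4^j(y-\zeta_j)=Y/T,\qquad [V]=|p|+(T^{-1}+\sqrt\delta)\,|q|.$$

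At these points $T/2\le\sqrt{1+|Y|^2}\le T$. Hence $T\ge1$, $[X]\le3|X|$ and $T[V]\le5|w(V)|$. In the coordinates $u=(s,v)$,

$$R=c_*\delta^2ET^2\,\chi\Big(\sqrt{|v|^2+T^{-2}}\Big)\Big(\tfrac14c_*|\xi_{j+1}|^2-2\,\xi_{j+1}\cdot v\Big).$$

Its Euclidean derivatives in $u$ of orders up to three therefore have norm at most $Cc_*\delta^2ET^2$.

We have $dv(V)=q/T$, and (7) gives

$$\nabla^2s(X,V)=\delta\big(p(X)p+\beta q(X)\cdot q\big),\qquad \nabla^2v(X,V)=-\frac\beta T\big(p(X)q+p\,q(X)\big).$$

Differentiate $\nabla^2s(V,V)$ and $\nabla^2v(V,V)$ once more, using $|\dot p|\le\delta|X||V|$ and $|\dot q|\le|X||V|$. Since both $\sqrt\delta\,|V|$ and $|V|/T$ are at most $[V]$, we obtain

$$|du(V)|\le[V],\qquad |\nabla^2u(X,V)|\le C[X][V],\qquad |\nabla^3u(X,V,V)|\le C|X|[V]^2.$$

The chain rule now yields

$$|\nabla^2R(V,V)|\le Cc_*\delta^2E|w(V)|^2,\qquad |\nabla^3R(X,V,V)|\le Cc_*\delta^2E\,|X|\,|w(V)|^2.$$

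Choose $c_*$ so that $Cc_*\le1/3$. Lemma 11 then gives $\nabla^2h(V,V)\ge\frac13\delta^2E|w(V)|^2$ and the required bound on $\nabla^3h$. ∎

## 6 The exact order of the complexity

A *point query* returns the germs of $f,a_1,\dots,a_m$ at a chosen point of $M$, and hence all their derivatives. A *geodesic query* returns these germs at every point of a chosen complete geodesic. One geodesic query is enough to perform an exact geodesic search and to compute the next Newton vector.

**Theorem 13.** *There are absolute constants $C_0,c>0$ with the following property. Let $n\ge2$, $k\ge1$ and $m\ge1$, with $k\sqrt m\ge C_0$, and let $0<\sigma\le e^{-28}$. Then there exist an $n$-dimensional Hadamard manifold with curvature in $[-1,0]$, a point $x_0$, a number $\mu_0$ with $10\le m\mu_0\le12$, and a family of programs (P) such that:*

*1) every program satisfies conditions 1) and 2) of Section 2 with $m_0=m$, and $-5<f<0$ on $\mathcal F^\circ$;*

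*2) $\phi(\cdot,\mu)$ is fully $k$-self-concordant for all $\mu>0$, and $x_0$ is the exact $\mu_0$-center;*

*3) if a randomized algorithm makes at most $Q$ point queries and, for each program, finds with probability at least $1/2$ a feasible $x$ with $z^*-f(x)\le\varepsilon:=\sigma m\mu_0$, then*

$$Q\ge c\,k\sqrt m\,\ln\frac{m\mu_0}\varepsilon .$$

*For $n\ge3$ the same bound holds for geodesic queries. The algorithm may know $M$, $x_0$, $\mu_0$ and the family.*

*Proof.* *The programs.* For a sequence of digits, put $f=-h$ and

$$\mathcal F^\circ=\{s<s_1,\ h<5\},\qquad B=\delta s-\ln(s_1-s)-\ln(5-h).$$

By Lemma 12, $\mathcal F^\circ$ is bounded and totally convex. Take all $m$ constraint functions equal to $-e^{-B/3}$ on $\mathcal F^\circ$, and to $\max(s-s_1,h-5)$ elsewhere. They are continuous on $M$.

Each of the three terms $b$ of $B$ satisfies $db\otimes db\le\nabla^2b$. Hence $dB\otimes dB\le3\nabla^2B$, which makes the constraint functions convex on $\mathcal F^\circ$. The Hessian of $B$ is positive definite, and

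$$\phi(\cdot,\mu)=\frac h\mu+\frac m3B.$$

Let $\Psi=th+B$ with $t\ge0$. From $\nabla^2\Psi\ge\delta\nabla^2s$ we get $|X|\le\sqrt2\,\|X\|_\Psi/\delta$. Since $s$ and $h$ are tame, (2) gives

$$|\nabla^3\Psi(X,V,V)|\le(C|X|+5\|X\|_\Psi)\|V\|_\Psi^2\le\frac{C_1}\delta\|X\|_\Psi\|V\|_\Psi^2$$

with an absolute constant $C_1$. Choose

$$\delta=\frac{C_1}{k\sqrt m},\qquad s_1=\frac{\ln(1/\sigma)}{2\delta}.$$

Then $s_1\ge14/\delta$, and $\delta\le1/2$ provided $C_0\ge2C_1$. Multiplying $\Psi$ by $m/3$ changes the constant $C_1/\delta$ into $\sqrt3\,k\le2k$. Thus $\phi(\cdot,\mu)$ is fully $k$-self-concordant.

Near $x_0=(0,0)$ we have $h=h_{\zeta_0}$, whatever the digits. At $x_0$ the $y$-derivatives vanish, $\partial_sh=-2\delta$, and $\partial_sB=\delta/2+1/s_1$. Hence $x_0$ is the $\mu_0$-center for

$$m\mu_0=\frac{12}{1+2/(\delta s_1)}\in[10,12].$$

This proves 1) and 2).

*Approximate solutions.* Consider the points $(s,\zeta_\infty)$ as $s\uparrow s_1$. Lemma 12 gives $\inf_{\mathcal F^\circ}h\le9\sigma/4$. Since $\varepsilon\le12\sigma$, a feasible $\varepsilon$-optimal point $(s,y)$ has $h\le15\sigma$, and therefore $h_{\zeta_\infty}\le60\sigma$.

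It follows that $\sigma\le E\le60\sigma$. Consequently $s\ge s_1-3/\delta$ and $e^s|y-\zeta_\infty|\le4/\delta$, so

$$|y-\zeta_\infty|\le e^{-s_1+7/\delta}\le e^{-s_1/2}.\tag{10}$$

*The information in one query.* Choose the digits independently and uniformly, and fix the random choices of the algorithm. We may assume that it makes exactly $Q$ queries. Treat its output as query number $Q+1$.

The $y$-coordinates of a query form a point or lie on a line. In the permitted cases they lie in an affine hyperplane $\Pi\subset\mathbf R^{n-1}$ with a unit normal $e\in\mathbf R^d$. For $n=2$, this hyperplane is a point. Choose such a hyperplane $\Pi_l$ for the $l$-th query by a fixed rule, and define

$$J_0=0,\qquad J_l=\min\{j\ge J_{l-1}\mid \operatorname{dist}(\zeta_j,\Pi_l)>4^{-j}\}.$$

By part 1) of Lemma 12 and induction, $J_l$ is a stopping time for the digits, and the first $l$ answers are determined by the first $J_l$ digits. Conditionally on the first $J_{l-1}$ digits, $\Pi_l$ is therefore fixed, and the later digits remain independent and uniform.

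Call $i>J_{l-1}$ *separating* if $\operatorname{dist}(\zeta_i,\Pi_l)\ge c_*4^{-i}$. Some digit $\xi$ has $e\cdot\xi\ge1$, and one of the choices $\xi_i=\pm\xi$ makes $i$ separating. So, given the earlier digits, each $i$ is separating with probability at least $1/4$.

If $i$ is separating, (8) gives $\operatorname{dist}(\zeta_j,\Pi_l)\ge c_*4^{-i}/2$ for all $j\ge i$. Hence $J_l\le i+j_*$, where $j_*$ is a fixed integer with $4^{j_*}>2/c_*$. We conclude that

$$\mathbf E(J_l-J_{l-1})\le4+j_*,\qquad \mathbf EJ_{Q+1}\le(4+j_*)(Q+1).$$

*Conclusion.* Suppose that the output is feasible and $\varepsilon$-optimal. Since $s_1\ge28$, (8) and (10) give, for every $j\le s_1/4$,

$$\operatorname{dist}(\zeta_j,\Pi_{Q+1})\le e^{-s_1/2}+\tfrac12c_*4^{-j}\le4^{-j}.$$

Thus $J_{Q+1}>s_1/4$. Apply Markov's inequality and average over the random choices of the algorithm. This gives

$$\frac12\le\frac{4(4+j_*)(Q+1)}{s_1},\qquad\text{where}\quad s_1=\frac{k\sqrt m}{2C_1}\ln\frac{m\mu_0}\varepsilon .$$

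For $C_0$ large enough, 3) follows. ∎

**Corollary 14.** *Let $n\ge2$, $k\sqrt m\ge C_0$ and $\varepsilon\le e^{-28}m\mu_0$. Consider all programs on complete $n$-dimensional manifolds that satisfy 1) and 2) with $m_0=m$ and whose functions $\phi(\cdot,\mu)$ are $k$-self-concordant. Starting from a point with $\lambda_{\phi(\cdot,\mu_0)}\le1/2$, the worst-case number of point queries needed for accuracy $\varepsilon$ is*

$$\Theta\Big(k\sqrt m\,\ln\frac{m\mu_0}\varepsilon\Big),$$

*both for deterministic algorithms and for randomized ones with success probability $1/2$. For $n\ge3$ the same is true of geodesic queries.*

*Proof.* The lower bound is Theorem 13, after scaling $f$. For the upper bound, recenter by Corollary 4 and follow $t(-f)+\sum_{\alpha=1}^mb_\alpha$ from $1/\mu_0$ to $4m/\varepsilon$. Lemma 5 counts the steps, and Lemma 6 gives the accuracy. ∎

The programs of Theorem 13 with one constraint are hereditarily $k$-self-concordant. They remain so, with $m_0=1$ and $G=1$, after adding the constraint $a_2\equiv-1$. Hence, for fixed $n\ge2$, large $k$ and small $\varepsilon/\mu_0\le1/k$, the factor $k\ln(\mu_0/\varepsilon)$ in Theorem 10 is also optimal. The best dependence on $n$ in that theorem remains open.

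## References

[1] R.L. Bishop, B. O'Neill, *Manifolds of negative curvature*, Trans. Amer. Math. Soc. 145 (1969), 1-49.

[2] K.L. Clarkson, *Las Vegas algorithms for linear and integer programming when the dimension is small*, J. ACM 42 (1995), 488-499.

[3] C. Criscitiello, *Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space*, arXiv:2610.26815, 2026.

[4] C. Criscitiello, N. Boumal, *Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles*, COLT 2022.

[5] C. Criscitiello, D. Martínez-Rubio, N. Boumal, *Open problem: Polynomial linearly-convergent method for geodesically convex optimization?*, COLT 2023; arXiv:2307.12743.

[6] C. Criscitiello, H. Nieuwboer, M. Walter, *Negative curvature obstructs the existence of good barriers for interior-point methods*, arXiv:2604.07319, 2026.

[7] B. Gärtner, E. Welzl, *A simple sampling lemma: analysis and applications in geometric optimization*, Discrete Comput. Geom. 25 (2001), 569-590.

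[8] L. Hamilton, A. Moitra, *A no-go theorem for robust acceleration in the hyperbolic plane*, NeurIPS 2021.

[9] H. Hirai, H. Nieuwboer, M. Walter, *Interior-point methods on manifolds: theory and applications*, FOCS 2023; arXiv:2303.04771.

[10] H. Ji, *Optimization approaches on smooth manifolds*, PhD thesis, Australian National University, 2007.

[11] Y.T. Lee, A. Sidford, *Solving linear programs with sqrt(rank) linear system solves*, arXiv:1910.08033.

[12] A.S. Nemirovsky, D.B. Yudin, *Problem complexity and method efficiency in optimization*, Wiley, 1983.

[13] Y. Nesterov, A. Nemirovskii, *Interior-point polynomial algorithms in convex programming*, SIAM, 1994.

[14] A. Rusciano, *A Riemannian corollary of Helly's theorem*, arXiv:1804.10738.

[15] C. Udrişte, G. Bercu, *Geodesic Newton method*, Proceedings of the 3rd International Colloquium "Mathematics in Engineering and Numerical Physics", Bucharest, 2004, 285-298.

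[16] W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin, *Geodesically convex optimization in hyperbolic space: matching lower bounds*, arXiv:2610.12184, 2026.

[17] *A polynomial linearly-convergent ellipsoid search algorithm for Riemannian optimization on locally symmetric manifolds*, arXiv:2612.25727, 2026.
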